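# Multifidelity Monte Carlo Estimation of Sensitivity Indices with Minimax Dependence on the Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard multifidelity estimators of Sobol' indices run each model about $d$ times per sample, where $d$ is the number of inputs. This work determines how much of that factor is necessary. We assume independent inputs, known model costs, known fourth-moment bounds on the output and the surrogate errors, and a budget of at least 22 high-fidelity runs. We construct unbiased estimators of all main and total effect variances by pairing evaluations of different fidelities. With one surrogate of relative error $\varepsilon$ and negligible cost, and $n\ge d$ high-fidelity runs, the standard design has worst-case mean-squared error of order at least $d\varepsilon^2/n$. The new estimators achieve $(\varepsilon^2+d\varepsilon^4)/n$ for total effects and $\varepsilon^2/n+d\varepsilon^4/n^2$ for main effects, even when $n<d$. We prove the corresponding rates for any number of models, with and without the requirement of unbiasedness. For atomless inputs we prove lower bounds that match up to absolute constants. These hold for adaptive algorithms, except that the second main effect term is shown to be necessary only for fixed designs.

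## 1. Introduction

Sobol' indices [17] divide the variance of a model output among its uncertain inputs. They are most useful when the inputs are many, which is also when they are most expensive to compute. The usual pick-freeze estimators [13, 16] evaluate the model on blocks of $d+1$ or $d+2$ points, and each block supplies one sample for each of the $d$ inputs.

Multilevel and multifidelity Monte Carlo methods [7, 14] move most of the sampling to cheap surrogates. Qian, Peherstorfer, O'Malley, Vesselinov, and Willcox [15] applied this approach to sensitivity analysis. They derived the variance of a multifidelity variance estimator (their Theorem 3.3) and gave unbiased multifidelity estimators of the main and total effect variances (their Theorem 3.4). Mycek and De Lozzo [12] analyzed a multilevel version. Dixon, Warner, Bomarito, and Gorodetsky [5] obtained the covariances needed to optimize the control variate weights jointly over all main effects. These methods keep the pick-freeze design at every fidelity, so the factor $d$ multiplies the entire cost. Control variates built from first-order ANOVA terms are studied in [9].

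Two lines of work avoid this factor. For a single model, orthogonal arrays and replicated designs [11, 18] and rank statistics [6] give all main effects from one sample. For total effects, the closest work to ours is the floodgate method of Aufiero and Janson [1]. Using one surrogate and high-fidelity runs shared by all inputs, it brackets each total effect variance in an interval. The limiting width of this interval is the mean-squared error of the surrogate, so the method does not converge to the true value when the surrogate is fixed. Some dependence on $d$ must be expected, because lower bounds linear in the dimension are known for the maximum influence of a single Boolean function [19].

Here we strengthen [15, Theorem 3.4] by constructing unbiased estimators whose dependence on the dimension, the costs, and the surrogate errors is optimal in the sense of Theorem 4.2. We write the high-fidelity model as a sum of model differences and expand each effect as a double sum over pairs of differences. Such expansions are used for second moments in sparse tensor methods [3]. For total effects, the more expensive member of a pair is evaluated only at points shared by all inputs, as in [1], and the terms that floodgate leaves unresolved are sampled on random subsets of inputs. For main effects, all fidelities are sampled at random rows of one orthogonal array of the kind used in [11].

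We also prove that no choice of weights, sample sizes, or postprocessing removes the factor $d$ from the block design. Relative to that design, the worst-case error falls by a factor of order $d$ for main effects. For total effects and a surrogate of relative error $\varepsilon$ and negligible cost, it falls by a factor of order $\min\{d,\varepsilon^{-2}\}$. To our knowledge, these are the first matching upper and lower bounds for multifidelity estimation of all main or total effects.

Section 2 describes the setting. Section 3 develops the estimators and their model management, and section 4 proves the lower bounds. Section 5 gives analytical examples, and section 6 concludes.

## 2. Setting

Subsection 2.1 defines the quantities to be estimated, and subsection 2.2 defines the models and algorithms. Throughout, $C$ and $c$ denote positive absolute constants.

### 2.1. Variance-based global sensitivity analysis

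Let $Z=(Z(1),\dots,Z(d))$, $d\ge2$, have independent real components, and let $f(Z)$ be square-integrable with variance $V$. The ANOVA decomposition $f=\sum_u f_u$ has orthogonal terms, and $f_u$ depends only on the inputs in $u\subseteq\{1,\dots,d\}$. The main and total effect variances are
$$
V_j=\operatorname{Var}\big[\mathbb E[f\mid Z(j)]\big],\qquad T_j=\mathbb E\big[(f-\mathbb E_jf)^2\big],
$$
where $\mathbb E_j$ integrates out input $j$. The Sobol' indices are $V_j/V$ and $T_j/V$. We measure functions with the seminorm
$$
\|g\|=\big(\mathbb E|g(Z)-\mathbb Eg(Z)|^4\big)^{1/4}.
$$

### 2.2. Multifidelity models and algorithms

Consider models $f^{(1)}=f,f^{(2)},\dots,f^{(K)}$ with evaluation costs $w_1\ge\dots\ge w_K>0$, and put $f^{(K+1)}=0$. Given $0=\varepsilon_0<\varepsilon_1\le\dots\le\varepsilon_K=\sigma$, let $\mathcal F$ be the class of all tuples of models with
$$
\|f^{(1)}-f^{(k+1)}\|\le\varepsilon_k,\qquad k=1,\dots,K. \tag{1}
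$$
The last condition says that $\|f\|\le\sigma$. No smoothness is assumed.

Let $w(t)=w_k$ for $\varepsilon_{k-1}<t\le\varepsilon_k$, and let $w(t)=0$ for $t>\sigma$. For a budget $p$, define
$$
a=\int_0^\infty\!\sqrt{w(t)}\,dt,\qquad b=\int_0^\infty\!2t\sqrt{w(t)}\,dt,\qquad b_p=\int_0^\infty\!2t\sqrt{\min\{w(t),p/d\}}\,dt. \tag{2}
$$
Thus $a=\sum_k(\varepsilon_k-\varepsilon_{k-1})\sqrt{w_k}$ and $b=\sum_k(\varepsilon_k^2-\varepsilon_{k-1}^2)\sqrt{w_k}$. We have $a\le\sigma\sqrt{w_1}$ and $b_p\le b\le2\sigma a$, with $b_p=b$ when $p\ge dw_1$.

An *algorithm* knows the input law and the numbers $\varepsilon_k,w_k$. Using a random seed and its previous observations, it repeatedly chooses a pair $(k,z)$ and observes $f^{(k)}(z)$. Its total evaluation cost is at most $p$ on every run. Its risks are
$$
\mathcal R_V=\sup_{\mathcal F}\max_j\mathbb E(\hat V_j-V_j)^2,\qquad \mathcal R_T=\sup_{\mathcal F}\max_j\mathbb E(\hat T_j-T_j)^2 .
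$$
It is *unbiased* if its estimates have the correct expectations throughout $\mathcal F$. It has a *fixed design* if its choices depend only on the seed.

A *block algorithm* makes all its evaluations in batches. Each batch consists of at least $d$ evaluations of one model, at points whose first coordinates take at most two values. The estimators of [15] are of this type, because a sample consists of two points $z,z'$ and the $d$ points obtained by copying one coordinate of $z$ into $z'$.

## 3. Multifidelity global sensitivity analysis approach

We first select a well-separated subset of the models. We then introduce the two estimators and divide the budget.

### 3.1. Model selection

Starting from the left, split $1,\dots,K$ into maximal runs in which every cost exceeds a quarter of the run's first cost. Label each run by $\varepsilon_k$ at its last index. Starting from the right, merge consecutive runs into maximal groups in which every label exceeds half of the group's last label.

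Number the groups $r=1,\dots,L$ from the left. Let $k_r$ be the first index of group $r$, let $i_r$ be the last index of its first run, and put $k_{L+1}=K+1$. Define
$$
W_r=w_{k_r},\qquad \eta_r=2\varepsilon_{k_{r+1}-1},\qquad \delta_r=f^{(k_r)}-f^{(k_{r+1})}.
$$
By construction $W_1=w_1$, $\eta_L=2\sigma$, and
$$
W_{r+1}\le W_r/4,\qquad \eta_r\le\eta_{r+1}/2,\qquad W_r<4w_{i_r},\qquad \eta_r<4\varepsilon_{i_r}. \tag{3}
$$
Set
$$
A=\sum_r\eta_r\sqrt{W_r},\qquad B=\sum_r\eta_r^2\sqrt{W_r},\qquad B_p=\sum_r\eta_r^2\sqrt{\min\{W_r,p/d\}}.
$$

**Lemma 3.1.** *We have $f=\sum_r\delta_r$, and one evaluation of $\delta_r$ costs at most $5W_r/4$. On $\mathcal F$, $\|\delta_r\|\le\eta_r$. Moreover,*
$$
a\le A\le16a,\qquad b\le B\le43b,\qquad b_p\le B_p\le43b_p .
$$

*Proof.* The claims about $\delta_r$ follow from telescoping, (3), and the triangle inequality. Put $\eta_0=0$. Let $W(t)=W_r$ on $(\eta_{r-1},\eta_r]$, and let $W(t)=0$ for $t>\eta_L$.

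If $t\in(\varepsilon_{k-1},\varepsilon_k]$ and $k$ is in group $r$, then $t\le\eta_r$, so $W(t)\ge W_r\ge w_k$. If $t\in(\eta_{r-1},\eta_r]$, then $t/4<\varepsilon_{i_r}$, so $w(t/4)\ge w_{i_r}>W_r/4$. Hence
$$
w(t)\le W(t)\le4w(t/4).
$$
Insert these bounds in the integrals (2), and use $\eta_r/2\le\eta_r-\eta_{r-1}\le\eta_r$ and $3\eta_r^2/4\le\eta_r^2-\eta_{r-1}^2\le\eta_r^2$. ∎

### 3.2. Multifidelity total effect estimation

For $r\le s$, put
$$
n_{rs}=\min\big\{d,\lceil2^{r-s}W_r/W_s\rceil\big\},\qquad c_{rr}=1,\qquad c_{rs}=2\quad(r<s).
$$
A sample at level $r$ consists of copies $z,z',z''$ of $Z$ and, for each $s\ge r$, a uniformly random set $J_s$ of $n_{rs}$ inputs, all mutually independent. Let $z^{(j)}$ be $z$ with its $j$th coordinate replaced by $z'(j)$. The sample gives the $d$ numbers
$$
X_{r,j}=\big(\delta_r(z)-\delta_r(z'')\big)\sum_{s\ge r}c_{rs}\frac{d}{n_{rs}}\mathbf 1_{\{j\in J_s\}}\big(\delta_s(z)-\delta_s(z^{(j)})\big). \tag{4}
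$$
Since $n_{rr}=1$, the most expensive difference $\delta_r$ is evaluated only three times, whatever the dimension.

**Proposition 3.2.** *Draw $m_r\ge1$ samples at each level, all independently. For any square-integrable models,*
$$
\hat T_j=\sum_{r=1}^L\frac1{m_r}\sum_{i=1}^{m_r}X_{r,j}^{(i)} \tag{5}
$$
*is an unbiased estimator of $T_j$ for every $j$.*

*Proof.* The form
$$
T_j(g,h)=\mathbb E[(g-\mathbb E_jg)(h-\mathbb E_jh)]=\mathbb E[g\,(h-\mathbb E_jh)]
$$
is symmetric and bilinear. The difference $h(z)-h(z^{(j)})$ has mean zero, is independent of $z''$, and has conditional mean $(h-\mathbb E_jh)(z)$ given $z$. Also $\mathbb P(j\in J_s)=n_{rs}/d$. Therefore $\mathbb EX_{r,j}=\sum_{s\ge r}c_{rs}T_j(\delta_r,\delta_s)$, and the sum over $r$ is $T_j(f,f)=T_j$. ∎

By independence, $\operatorname{Var}[\hat T_j]=\sum_r\operatorname{Var}[X_{r,j}]/m_r$. The next lemma bounds these terms and their costs.

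**Lemma 3.3.** *One sample at level $r$ costs at most $8W_r$. On $\mathcal F$, $\mathbb EX_{r,j}^2\le\beta_r^2$, where*
$$
\beta_r=8\eta_r\sum_{s\ge r}\eta_s\Big(1+2^{(s-r)/2}\sqrt{dW_s/W_r}\Big). \tag{6}
$$
*Furthermore,*
$$
\Gamma:=\sum_r\beta_r\sqrt{W_r}\le32\sigma A+28\sqrt d\,B. \tag{7}
$$

*Proof.* By (3), $2^{r-s}W_r/W_s\ge1$, so $n_{rs}W_s\le2^{1+r-s}W_r$. The cost is at most
$$
\tfrac54\Big(W_r+\sum_{s\ge r}(1+n_{rs})W_s\Big)\le\tfrac54\big(1+\tfrac43+4\big)W_r\le8W_r .
$$
The two differences in the $s$th term of (4) have $L^4$ norms at most $2\eta_r$ and $2\eta_s$. The factor $(d/n_{rs})\mathbf 1_{\{j\in J_s\}}$ is independent of them. Its $L^2$ norm is $\sqrt{d/n_{rs}}$, which is at most the bracket in (6). The inequalities of Hölder and Minkowski give the moment bound.

Finally,
$$
\Gamma=8\sum_r\eta_r\sqrt{W_r}\sum_{s\ge r}\eta_s+8\sqrt d\sum_s\eta_s\sqrt{W_s}\sum_{r\le s}2^{(s-r)/2}\eta_r .
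$$
By (3), the first inner sum is at most $4\sigma$, and the second is at most $\eta_s/(1-2^{-1/2})\le3.5\,\eta_s$. ∎

### 3.3. Multifidelity main effect estimation

Let $q\ge d$ be a prime. Draw a table of independent entries $\omega_j(x)$, for $j=1,\dots,d$ and $x\in\mathbb Z_q$, with $\omega_j(x)$ distributed as $Z(j)$. Each *row* $P=(x,y)\in\mathbb Z_q^2$ defines an input point
$$
z_P=\big(\omega_1(x+y),\,\omega_2(x+2y),\dots,\omega_d(x+dy)\big).
$$
Write $P\sim_jP'$ if $P\ne P'$ and $x+jy=x'+jy'$ in $\mathbb Z_q$. In that case $y\ne y'$, so $x+ly\ne x'+ly'$ for every input $l\ne j$. The points $z_P$ and $z_{P'}$ then share their $j$th table entry and no other.

At level $r$, draw $m_r\ge1$ uniform rows $P_{r,i}$ and copies $z''_{r,i}$ of $Z$, independently of each other and of the table. Put
$$
D_{r,i}=\delta_r(z_{P_{r,i}})-\delta_r(z''_{r,i}).
$$
Repeat this independently with the same table to obtain $P'_{r,i}$ and $D'_{r,i}$. The models are evaluated only at the sampled points.

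**Proposition 3.4.** *For any square-integrable models,*
$$
\hat V_j=\frac{q^2}{q-1}\sum_{r,s=1}^L\frac1{m_rm_s}\sum_{i=1}^{m_r}\sum_{i'=1}^{m_s}D_{r,i}\,D'_{s,i'}\,\mathbf 1_{\{P_{r,i}\sim_jP'_{s,i'}\}} \tag{8}
$$
*is an unbiased estimator of $V_j$ for every $j$.*

*Proof.* Each indicator has mean $(q-1)/q^2$. Given two rows for which it equals one, the product $D_{r,i}D'_{s,i'}$ has mean $\operatorname{Cov}\big[\mathbb E[\delta_r\mid Z(j)],\mathbb E[\delta_s\mid Z(j)]\big]$. These covariances sum to $V_j$. ∎

To bound the variance, we use a known variance drop inequality (see [10]). Suppose that $Y_1,\dots,Y_n$ are square-integrable functions of independent variables, and that each variable enters at most $\rho n$ of them. Then
$$
\operatorname{Var}\Big[\frac1n\sum_iY_i\Big]\le\rho\max_i\operatorname{Var}[Y_i]. \tag{9}
$$
Indeed, for each nonempty set $u$ of variables, at most $\rho n$ of the ANOVA terms $(Y_i)_u$ are nonzero. Hence $\mathbb E(\sum_i(Y_i)_u)^2\le\rho n\sum_i\mathbb E(Y_i)_u^2$, and summing over $u$ gives (9).

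**Lemma 3.5.** *If $\nu\ge4\sum_r\eta_r^2/m_r$, then on $\mathcal F$*
$$
\operatorname{Var}[\hat V_j]\le2\sigma^4/q+2\sigma^2\nu+2q\nu^2 .
$$

*Proof.* Define a vector and a matrix, indexed by rows, by
$$
G(P)=\sum_r\frac1{m_r}\sum_iD_{r,i}\mathbf 1_{\{P_{r,i}=P\}},\qquad \kappa(P,P')=\frac{q^2}{q-1}\mathbf 1_{\{P\sim_jP'\}} .
$$
Define $G'$ in the same way from the second sample, so that $\hat V_j=G^\top\kappa G'$. Let $f^\circ=f-\mathbb Ef$. Given the table, $G$ and $G'$ are independent with common mean $F(P)=f^\circ(z_P)/q^2$. With $H=G-F$ and $H'=G'-F$, the four terms of
$$
\hat V_j=F^\top\kappa F+H^\top\kappa F+F^\top\kappa H'+H^\top\kappa H'
$$
are therefore uncorrelated.

The first term is the average of $f^\circ(z_P)f^\circ(z_{P'})$ over the $q^2(q-1)$ ordered pairs $P\sim_jP'$. A table entry occurs in $q$ rows, and hence in at most $2q(q-1)$ of these pairs. By (9), the variance of this term is at most $2\sigma^4/q$.

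For a vector $v$ determined by the table and the second sample, conditional independence of the summands of $G$ gives
$$
\mathbb E(H^\top v)^2\le\sum_r\frac1{m_r}\mathbb E\big[D_{r,1}^2\,v(P_{r,1})^2\big]. \tag{10}
$$
Given its row, $D_{r,1}$ has $L^4$ norm at most $2\eta_r$. Each entry of $\kappa F$ is an average of values $f^\circ(z_{P'})$, so it has $L^4$ norm at most $\sigma$. The second and third terms thus have variance at most $\sigma^2\nu$ each.

For the last term, apply (10) with $v=\kappa H'$. Then argue in the same way for the second sample, conditioning on the table and the first sample. This gives
$$
\mathbb E(H^\top\kappa H')^2\le\sum_{r,s}\frac{\mathbb E\big[D_{r,1}^2\,\kappa(P_{r,1},P'_{s,1})^2\,(D'_{s,1})^2\big]}{m_rm_s}\le\frac{q^2}{q-1}\,\nu^2\le2q\nu^2,
$$
where the middle step uses Hölder's inequality conditionally on the two rows. ∎

### 3.4. Model management

We now choose the sample sizes. The budget $p$ below pays for all $d$ main effects, or for all $d$ total effects.

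**Theorem 3.6.** *Let $p\ge22w_1$.*

*(i) The estimators (8) and (5), with the choices in the proof, have fixed designs and cost at most $p$. They are unbiased for all square-integrable models, and over $\mathcal F$ they satisfy*
$$
\mathcal R_V\le C\Big(\frac{\sigma^2a^2}{p}+\frac{d\,a^4}{p^2}\Big),\qquad \mathcal R_T\le C\,\frac{\sigma^2a^2+d\,b^2}{p}.
$$

*(ii) If bias is allowed, there are fixed-design algorithms of cost at most $p$ with*
$$
\mathcal R_V\le C\,\frac{\sigma^2a^2}{p},\qquad \mathcal R_T\le C\,\frac{\sigma^2a^2+d\,b_p^2}{p}.
$$

*Proof.* By Lemma 3.1, it suffices to prove the bounds with $A,B,B_p$ in place of $a,b,b_p$.

(i) For total effects, take
$$
m_r=\Big\lceil\frac{p\,\beta_r}{16\,\Gamma\sqrt{W_r}}\Big\rceil .
$$
The cost is at most $8\sum_rW_rm_r\le p/2+32w_1/3\le p$. The variance is at most $\sum_r\beta_r^2/m_r\le16\Gamma^2/p$, and (7) applies.

For main effects, take
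$$
m_r=\Big\lceil\frac{p\,\eta_r}{10A\sqrt{W_r}}\Big\rceil,\qquad \nu=\frac{40A^2}{p}.
$$
The cost is at most $5\sum_rW_rm_r\le p/2+20w_1/3\le p$, and $\nu$ satisfies the hypothesis of Lemma 3.5. Let $q_0=\max\{d,\lceil\sigma^2/\nu\rceil\}$, so that $q_0\le d+\sigma^2/\nu$. By Bertrand's postulate, we may choose a prime $q\in[q_0,2q_0]$. Lemma 3.5 gives
$$
\operatorname{Var}[\hat V_j]\le8\sigma^2\nu+4d\nu^2. \tag{11}
$$

(ii) For total effects, let $s_0$ be the number of levels with $dW_s>p$. Keep only the terms $s>s_0$ in (4) and (6), and allocate as in (i). If no terms remain, return zero. The proof of (7) now gives $\Gamma\le32\sigma A+28\sqrt d\,B_p$.

If $s_0\ge1$, the omitted terms have total expectation $T_j(g,g)$, where $g=\sum_{s\le s_0}\delta_s$. This satisfies
$$
0\le T_j(g,g)\le\|g\|^2\le4\eta_{s_0}^2\le4B_p\sqrt{d/p}.
$$
Adding the squared bias to the variance proves the claim.

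For main effects, let $d'=\max\{2,\lceil\sigma^2/\nu\rceil\}$. Assign each input independently and uniformly to one of $d'$ sets. (Random sets of inputs are also used in [4].) Apply the estimator of (i) with these sets as the inputs; subsection 3.3 does not require the inputs to be scalar. Report for input $j$ the estimate for the set $u$ that contains it.

By (11), the variance given the assignment is at most $12\sigma^2\nu+8\nu^2$. This is at most $C\sigma^2\nu$, because $a^2\le\sigma^2w_1\le\sigma^2p$. The conditional bias is the sum of $\operatorname{Var}[f_v]$ over the nonempty sets $v\subseteq u$ other than $\{j\}$, and it lies in $[0,\sigma^2]$. Every nonempty $v\ne\{j\}$ contains an input other than $j$, so $\mathbb P(v\subseteq u)\le1/d'$. The mean squared bias is therefore at most $\sigma^4/d'\le\sigma^2\nu$. ∎

*Remark.* Incorrect values of the $\varepsilon_k$ can increase the variance in part (i), but they cannot introduce bias.

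*Remark.* The upper bounds carry over to the normalized indices when $V>0$. The total effect construction also works with all of $Z$ treated as one input. It then gives an unbiased $\hat V$ with variance at most $C\sigma^2a^2/p$, since $b\le2\sigma a$. Let $\hat s$ be $\hat T_j/\hat V$ clipped to $[0,1]$, with $\hat s=0$ if $\hat V\le0$. Considering the cases $\hat V\ge V/2$ and $\hat V<V/2$ gives
$$
|\hat s-T_j/V|\le2\big(|\hat T_j-T_j|+|\hat V-V|\big)/V .
$$
The same holds for $V_j$. As in [15], these ratios are in general biased.

## 4. Lower bounds

We now show that the rates of Theorem 3.6 cannot be improved. Subsection 4.1 bounds the information in an adaptive sequence of observations, and subsection 4.2 applies the bound to random models.

### 4.1. Information in adaptive evaluations

Let $J$ be a finite set, let $t\in[-1,1]^J$, and let $0\le\alpha_r\le1/2$. Consider independent Bernoulli variables $\xi_{r,i,j}$, for $r\le L$, $i\le N$, and $j\in J$, with means
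$$
\theta_{r,j}=(1+\alpha_rt_j)/2 .
$$
A randomized adaptive procedure asks a bounded number of yes-or-no questions, each about a single vector $\xi_{r,i}=(\xi_{r,i,j})_{j\in J}$. Let $N_r$ count the questions at level $r$. Let $I_j(t)$ be the Fisher information about $t_j$ in the seed and the answers. The idea of bounding the trace of the Fisher information by the number of bits observed is taken from distributed estimation [2].

**Lemma 4.1.** *For every $t$, $\;\sum_{j\in J}I_j(t)\le3\sum_r\alpha_r^2\,\mathbb E_tN_r$.*

*Proof.* It suffices to treat a fixed seed. Let $\mathcal A$ be the sequence of answers, and put $M_{r,i,j}=\mathbb E_t[\xi_{r,i,j}\mid\mathcal A]-\theta_{r,j}$. The score of $\mathcal A$ for $t_j$ is the conditional mean of the score of $\xi$, namely
$$
\sum_{r,i}\frac{2\alpha_r}{1-\alpha_r^2t_j^2}\,M_{r,i,j}.
$$
Any initial sequence of answers restricts each vector $\xi_{r,i}$ separately. The vectors therefore remain conditionally independent, and a question about one leaves the conditional laws of the others unchanged. For distinct pairs $(r,i)$, the martingales ending in $M_{r,i,j}$ thus never move at the same step, so they are uncorrelated. Hence
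$$
I_j(t)\le\frac{64}9\sum_{r,i}\alpha_r^2\,\mathbb E_tM_{r,i,j}^2 .
$$
Write $\mathsf I$ for mutual information, $\xi_r$ for all variables at level $r$, and $\xi_{-r}$ for the rest. Pinsker's inequality and independence give
$$
2\sum_{i,j}\mathbb E_tM_{r,i,j}^2\le\sum_{i,j}\mathsf I(\xi_{r,i,j};\mathcal A)\le\mathsf I(\xi_r;\mathcal A)\le\mathsf I(\xi_r;\mathcal A\mid\xi_{-r})\le(\log2)\,\mathbb E_tN_r .
$$
The last step is the chain rule for entropy: given $\xi_{-r}$ and the past, only an answer at level $r$ can be random. Since $(32/9)\log2<3$, the lemma follows. ∎

We combine this with the van Trees inequality [8]. If $t$ has density $\prod_j\cos^2(\pi t_j/2)$ on $[-1,1]^J$ and $\psi$ is smooth, then every estimator $\hat\psi$ based on the seed and the answers satisfies
$$
\mathbb E\big(\hat\psi-\psi(t)\big)^2\ge\frac{\big(\mathbb E\,\partial_j\psi(t)\big)^2}{\mathbb EI_j(t)+\pi^2}. \tag{12}
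$$

### 4.2. Optimality of the multifidelity estimators

**Theorem 4.2.** *Suppose that every input has an atomless law, and let $p\ge w_1$.*

*(i) Every algorithm satisfies*
$$
\mathcal R_V\ge c\,\frac{\sigma^2a^2}{p},\qquad \mathcal R_T\ge c\,\frac{\sigma^2a^2+d\,b_p^2}{p}.
$$

*(ii) Every unbiased algorithm for the total effects satisfies $\mathcal R_T\ge c\,(\sigma^2a^2+d\,b^2)/p$.*

*(iii) Every unbiased fixed-design algorithm for the main effects satisfies $\mathcal R_V\ge c\,(\sigma^2a^2/p+d\,a^4/p^2)$.*

*(iv) If $p\ge dw_1$, every block algorithm satisfies $\mathcal R_V\ge c\,d\sigma^2a^2/p$ and $\mathcal R_T\ge c\,d\sigma^2a^2/p$.*

*Proof.* By composing with the marginal distribution functions, we may take the inputs to be uniform on $[0,1]$. Where a bound is a sum of two terms, it suffices to prove each separately. By Lemma 3.1, we may work with $A,B,B_p$.

*Construction of the models.* Given functions $h_r$ with $\|h_r\|\le\eta_r$, put
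$$
f^{(k)}=\frac18\sum_{r:\,i_r\ge k}h_r . \tag{13}
$$
These models belong to $\mathcal F$. Indeed, $f^{(1)}-f^{(k+1)}=\frac18\sum_{i_r\le k}h_r$. If this sum is nonempty and $r$ is its last index, then by (3) its seminorm is at most $\eta_r/4<\varepsilon_{i_r}\le\varepsilon_k$.

We answer each evaluation of $f^{(k)}$ by disclosing all its summands $h_r(z)$, which can only help the algorithm. By (3), $\sum_{i_r\ge k}W_r\le16w_k/3$. If $N_r$ counts the disclosed values of $h_r$, then
$$
\sum_rW_rN_r\le6p. \tag{14}
$$

Divide $[0,1]$ into $N$ equal cells, and let $i(z)$ be the cell that contains $z(1)$. Let $\rho_1,\dots,\rho_L$ be $\pm1$-valued functions of $z(1)$ that have mean zero and are mutually orthogonal on every cell. Rescaled Rademacher functions will do.

In the first two families below, each disclosed value answers one yes-or-no question about $\xi_{r,i(z)}$, so Lemma 4.1 applies. Each target is an average of $N$ independent bounded terms. It therefore differs from its mean $\psi(t)$ by $O(N^{-1/2})$ in $L^2$, uniformly in $t$. Letting $N\to\infty$ turns a lower bound for estimating $\psi(t)$ into the same lower bound on the risk.

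*First family.* Let $J$ have one element, and put
$$
h_r(z)=\eta_r\,\rho_1(z)\,\frac{1+\xi_{r,i(z)}}2 .
$$
This function has mean zero and is bounded by $\eta_r$. We have
$$
V_1=T_1=\frac1{256N}\sum_i\Big(\sum_r\eta_r(1+\xi_{r,i})\Big)^2 .
$$
Changing $\xi_{r,i}$ from 0 to 1 raises the $i$th square by at least $2\eta_r\eta_L=4\sigma\eta_r$. Hence
$$
\psi'(t)\ge\frac{\sigma}{128}\sum_r\alpha_r\eta_r .
$$
Take $\alpha_r=\frac12\sqrt{W_r/p}$. By Lemma 4.1 and (14), the Fisher information is at most $9/2$. Then (12) bounds both risks below by $c\sigma^2A^2/p$. This is the first term in (i), (ii), and (iii).

For a block algorithm, a batch of at least $d$ evaluations meets at most two cells. It can be answered with two questions for each level involved, so the numbers of questions satisfy $\sum_rW_rN_r\le12p/d$. If $p\ge dw_1$, we may take $\alpha_r=\frac12\sqrt{dW_r/p}$. The information is then at most 9, and (12) proves (iv).

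*Second family.* Let $J=\{2,\dots,d\}$. Let $\chi_j(z)=1$ if $z(j)>1/2$, and $\chi_j(z)=-1$ otherwise. Put
$$
h_r(z)=\eta_r\,\rho_r(z)\prod_{j\in J}\chi_j(z)^{\xi_{r,i(z),j}} .
$$
Again $h_r$ has mean zero and is bounded by $\eta_r$. For $j\in J$ we have $h_r-\mathbb E_jh_r=\xi_{r,i(z),j}\,h_r$. Orthogonality of the $\rho_r$ on each cell gives
$$
T_j=\frac1{64N}\sum_{r,i}\eta_r^2\,\xi_{r,i,j},\qquad \partial_j\psi_j=\frac1{128}\sum_r\alpha_r\eta_r^2,
$$
where $\psi_j(t)=\mathbb E_tT_j$.

Take $\alpha_r=\frac12\min\{1,\sqrt{dW_r/p}\}$. Then $\partial_j\psi_j=B_p\sqrt{d/p}/256$, and $\sum_jI_j\le9d/2\le9|J|$. Some $j$ therefore has $\mathbb EI_j\le9$, and (12) gives $\mathcal R_T\ge c\,dB_p^2/p$. This completes (i).

For (ii), assume that the risk is finite, and take $\alpha_r=\frac12\sqrt{W_r/w_1}$. Then $\partial_j\psi_j=B/(256\sqrt{w_1})$, and some $j$ has $I_j(0)\le9p/(dw_1)$. Unbiasedness gives $\mathbb E_t\hat T_j=\psi_j(t)$. Since $\xi$ takes finitely many values, this identity can be differentiated under the expectation. The Cramér–Rao inequality at $t=0$ gives
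$$
\mathbb E_0\big(\hat T_j-\psi_j(0)\big)^2\ge\frac{(\partial_j\psi_j)^2}{I_j(0)}\ge c\,\frac{dB^2}{p},
$$
which proves (ii).

*Third family.* Divide $[0,1]^d$ into equal cubes indexed by $x\in\{1,\dots,N\}^d$. On cube $x$, let $h_r=\eta_r\zeta_{r,x}/2$, where the $\zeta_{r,x}$ are independent fair signs. Then $\|h_r\|\le\eta_r$, and
$$
V_j=\frac1{256N^{2d}}\sum_{r,s}\sum_{x,x'}\eta_r\eta_s\big(N\mathbf 1_{\{x_j=x'_j\}}-1\big)\zeta_{r,x}\zeta_{s,x'} .
$$
We have $0\le V_j\le\sigma^2$ and $\mathbb EV_j=O(N^{1-d})$. Hence $\mathbb EV_j^2\to0$ as $N\to\infty$.

Let $\mathcal P_j$ be the set of ordered pairs $(x,x')$ that agree in coordinate $j$ and in no other, so that $|\mathcal P_j|=N^d(N-1)^{d-1}$. Put
$$
U_j=\sum_{r,s}\sqrt{W_rW_s}\sum_{(x,x')\in\mathcal P_j}\zeta_{r,x}\zeta_{s,x'} .
$$
Assume that the risk is finite. Unbiasedness and the orthonormality of products of distinct signs give
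$$
\mathbb E[\hat V_jU_j]=\mathbb E[V_jU_j]=\frac{A^2}{128}\Big(1-\frac1N\Big)^d .
$$
Let $\bar U_j$ be the conditional mean of $U_j$ given the seed and the disclosed signs. Because the design is fixed, $\bar U_j$ is the same sum restricted to pairs of disclosed signs. The sets $\mathcal P_j$ are disjoint, so (14) gives
$$
\sum_j\mathbb E\bar U_j^2\le2\,\mathbb E\Big(\sum_rW_rN_r\Big)^2\le72p^2 .
$$
Choose $j$ with $\mathbb E\bar U_j^2\le72p^2/d$. Since $\mathbb E[\hat V_jU_j]=\mathbb E[\hat V_j\bar U_j]$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\hat V_j^2\ge c\Big(1-\frac1N\Big)^{2d}\frac{dA^4}{p^2}.
$$
Finally, $\mathcal R_V^{1/2}\ge(\mathbb E\hat V_j^2)^{1/2}-(\mathbb EV_j^2)^{1/2}$. Letting $N\to\infty$ proves (iii). ∎

For $p\ge\max\{d,22\}\,w_1$, we have $da^4/p^2\le\sigma^2a^2/p$. In this range the unbiased estimators of Theorem 3.6 are optimal, up to constants, among all algorithms. By part (iv), their risks are below those of every block algorithm by factors of at least $cd$ for main effects and $c\min\{d,\sigma^2a^2/b^2\}$ for total effects.

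## 5. Analytical examples

The first example compares worst-case rates. The second compares the estimators on a specific pair of models, with explicit constants.

### 5.1. A hierarchy of discretizations

Let $\sigma=1$, $\varepsilon_k=2^{k-K}$, and $w_k=\varepsilon_k^{-\gamma}$, with $2<\gamma<4$. Up to factors depending only on $\gamma$, we have $a^2\asymp\varepsilon_1^{2-\gamma}$ and $b\asymp1$. Suppose that the inputs are atomless and that $p\ge\max\{d,22\}\,w_1$.

Every block algorithm has total effect risk of order at least $d\,\varepsilon_1^{2-\gamma}/p$. The minimax risk, which (5) attains, is of order
$$
\frac{\varepsilon_1^{2-\gamma}+d}{p}.
$$
The cost of fine resolution and the cost of high dimension are thus added, whereas the block design multiplies them.

### 5.2. Two explicit models

Let the inputs be independent fair signs, and take
$$
f^{(2)}(z)=\prod_{j=2}^dz(j),\qquad f^{(1)}(z)=\big(1+\varepsilon z(1)\big)f^{(2)}(z).
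$$
Consider $n$ high-fidelity runs in the limit $w_2/w_1\to0$, and ignore rounding. Fix $j\ge2$, and let $S$ indicate that resampling input $j$ changes its sign.

The total effect estimator of [15] averages half squared differences. These equal $2S$ for $f^{(2)}$ and $2(1+\varepsilon^2)S+4\varepsilon z(1)S$ for $f^{(1)}$. The term $4\varepsilon z(1)S$ has variance $8\varepsilon^2$ and is uncorrelated with all the other terms. A sample needs at least $d+1$ high-fidelity runs. For every control variate coefficient, the variance is therefore at least $8(d+1)\varepsilon^2/n$.

In (4), take $\delta_1=f^{(1)}-f^{(2)}$ and $\delta_2=f^{(2)}$, so that $n_{11}=1$ and $n_{12}=d$. Given all variables except $z''$, the first factor of $X_{1,j}$ has mean square $2\varepsilon^2$. The second factor is
$$
2Sf^{(2)}(z)\big(2+d\varepsilon z(1)\mathbf 1_{\{j\in J_1\}}\big),
$$
which has mean square $2(4+d\varepsilon^2)$. A sample needs three high-fidelity runs, and the variance of level 2 can be made negligible. The variance of (5) is thus at most $12\varepsilon^2(4+d\varepsilon^2)/n$.

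The variance is reduced by a factor of at least
$$
\frac{2(d+1)}{3(4+d\varepsilon^2)} .
$$
This exceeds 13 for $d=100$ and $\varepsilon=0.1$, and it exceeds 100 for $d=1000$ and $\varepsilon=0.05$.

## 6. Conclusions

We have constructed unbiased multifidelity estimators of all main and total effect variances that do not need to evaluate the high-fidelity model on a full pick-freeze block. Their minimum budget is a fixed number of high-fidelity runs, whatever the dimension. For total effects, the dimension multiplies only a term of fourth order in the model errors. For main effects, it enters only at second order in the inverse budget.

For independent atomless inputs and the class (1), Theorems 3.6 and 4.2 determine the minimax risks up to absolute constants at every budget $p\ge22w_1$. They also determine the price of unbiasedness, for all algorithms in the case of total effects and for fixed designs in the case of main effects. We do not know whether an adaptive unbiased algorithm can avoid the term $da^4/p^2$, which dominates only when $p<da^2/\sigma^2$. The results concern the worst case and the constants have not been optimized, so block designs may remain preferable for particular models or for small $d$.
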